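# Three Modes Suffice to Learn a Clean Union-of-Subspaces Distribution under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory for diffusion models treats data as a distribution on a union of low-dimensional subspaces, perturbed by independent noise of unknown law. The resulting guarantees concern the noisy distribution. We ask whether the clean distribution can be learned instead, and find that the answer depends on the number of modes. With one or two subspaces it is not identifiable, however small the noise. With three or more independent subspaces it is identifiable under every centered sub-Gaussian noise law below a fixed level. We then construct a score estimator that has no information about the noise and, for nondegenerate modes, attains the rate of deconvolution with *known* noise. For noise of level $\eta$ and ordinary smoothness $\beta$, and intrinsic dimension $k\ge2$, its sampler is $\varepsilon$-close to the clean distribution in $W_1$ after $\widetilde O(d\,\varepsilon^{-k}(1+\eta/\varepsilon)^{2\beta})$ noisy observations. Up to logarithms and the factor $d$, this is optimal even when the noise law and the subspaces are given.

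## 1. Introduction

A diffusion model learns to reproduce the distribution of its training data (Song et al., 2021). If those data carry measurement noise, a well-trained model reproduces the noise too. Generating clean samples is a deconvolution problem, and the usual solutions require the noise law or a separate sample from it.

Wu & Cai (2026a) study a model in which neither is available. The observations have law $q^\star=\mathsf{law}(X+\eta Z)$. Here $X\sim p^\star$ lies on a union of $M$ subspaces of dimension at most $k$, and $Z$ is an unknown centered sub-Gaussian vector independent of $X$. Their bound on the $W_1$ distance between the generated distribution and $q^\star$ is

$$\widetilde O\big(n^{-1/k}+\sqrt\eta+\eta\big).\tag{1}$$

The triangle inequality gives the same bound for $p^\star$, but it does not vanish as $n\to\infty$. For one subspace some error is unavoidable, because noise along the subspace cannot be told apart from signal.

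**Exploiting multi-modality.** In existing bounds the number of modes appears only as a cost. It is also a source of information, since the same noise law acts on every mode. Can the modes calibrate one another well enough to remove the noise completely? If so, how many are needed, and what does ignorance of the noise cost in samples?

### 1.1. Main contribution

Our first result is that the threshold is three modes. If $M\ge3$ and the subspaces are independent, then $q^\star$ determines both $p^\star$ and the noise law once $\eta\le\eta_0(p^\star)$. The subspaces and mode labels are unknown, and the noise may be asymmetric, singular, and dependent across coordinates. For $M=1$ and $M=2$, there are clean distributions at distance of order $\eta$ and $\eta^2$, respectively, that produce identical observations.

Our second result is that, for nondegenerate modes, ignorance of the noise does not affect the statistical exponent. Suppose the characteristic function of $Z$ decays no faster than $\|\xi\|^{-\beta}$, in the sense of Theorem 3.5. For $k\ge2$, the output $p_{\rm out}$ of our sampler satisfies

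$$\mathbb E\,W_1(p_{\rm out},p^\star)=\widetilde O\Big((d/n)^{1/k}+(\eta^{2\beta}d/n)^{1/(k+2\beta)}\Big).$$

The procedure uses neither $\eta$ nor $\beta$, and we prove a lower bound with the same exponents for known noise. The subspaces are recovered at rate $\sqrt{d\log n/n}$ under every noise law below a fixed level.

### 1.2. Related works

**Diffusion models under low-dimensional structure and noise.** Intrinsic-dimensional rates are known for manifolds (Azangulov et al., 2024) and for unions of subspaces (Wu & Cai, 2026a,b). These works estimate the law of the observations. Daras et al. (2024) learn a clean distribution from noisy samples when the noise is Gaussian with known variance.

**Deconvolution with known and unknown noise.** For known noise, the rate depends on the decay of its characteristic function (Fan, 1991; Dedecker & Michel, 2013). Gassiat et al. (2022) showed that unknown noise can be removed if it consists of two independent blocks of coordinates and the signal has dependent blocks and lighter-than-Gaussian tails. In that setting, the characteristic function near the origin can be estimated at a nearly parametric rate (Capitao-Miniconi & Gassiat, 2022), while the Wasserstein rates of Capitao-Miniconi et al. (2023) are logarithmic.

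Other approaches assume symmetric noise (Delaigle & Hall, 2016), or a finitely supported signal and noise with vanishing third moments (Chen & Rademacher, 2020). Closest in geometry, Chakraborty & Nguyen (2026) identify mixtures on affine subspaces when the noise belongs to a specified kernel family. We impose no such structure on the noise, and we obtain polynomial rates for a nonparametric signal class.

**Irreducibility and zero sets.** The idea of separating the factors of a multidimensional convolution by their complex zero sets is due to Lane & Bates (1987), in image processing. Rubel et al. (1978) proved that a sum of three or more nonconstant entire functions in separate variables is irreducible, and applied this to factorization under convolution. Their theorem is the starting point of our identifiability proof. What we add is uniqueness across unknown arrangements of subspaces, Lipschitz stability, and the statistical theory.

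### 1.3. Notation and organization

**Notation.** We write $\mathrm i=\sqrt{-1}$. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$, and $\|\cdot\|$ is the Euclidean or operator norm. The complexification of a real subspace $W$ is $W^{\mathbb C}$. A prime never denotes a derivative. A law $\mu$ is $s$-sub-Gaussian if $\int e^{\langle\theta,x\rangle^2/s^2}\mu(dx)\le2$ for all unit vectors $\theta$.

Constants $c,C$, and those hidden in $\lesssim$, may depend on the parameters $M,k,\sigma,\lambda,\bar\eta,a,\beta$ introduced below. They never depend on $d$, $n$, or $\eta$.

**Organization.** Section 2 sets up the model and Section 3 states the results. Section 4 outlines the arguments, and Section 5 discusses limitations. Full proofs are in the appendices.

## 2. Problem formulation

### 2.1. Preliminaries

**Sampling procedure.** For a law $p$, let $p_t$ be the density of $e^{-t}X+\sqrt{1-e^{-2t}}\,g$, where $X\sim p$ and $g\sim\mathcal N(0,I_d)$ are independent. Given a score estimator $\hat s_t$, the sampler solves

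$$d\widehat Y_t=\big(\widehat Y_t+2\hat s_{T-t}(\widehat Y_t)\big)dt+\sqrt2\,dB_t,\qquad \widehat Y_0\sim\mathcal N(0,I_d).\tag{2}$$

We take $T=\log n$ and $\tau=1/n$, and denote the law of $\widehat Y_{T-\tau}$ by $p_{\rm out}$.

**Laplace transforms.** A sub-Gaussian law $\mu$ has an entire Laplace transform $L_\mu(z)=\int e^{\langle z,x\rangle}\mu(dx)$ of order at most two. Let $\mathcal Z(\mu)\subset\mathbb C^d$ be its zero set. Since $L_{p*\nu}=L_pL_\nu$, every zero of $L_p$ survives the addition of noise.

### 2.2. Assumptions

**Assumption 2.1** (Independent modes). The law $p$ is $\sigma$-sub-Gaussian, and $p=\sum_{i=1}^Mp_i$. Each $p_i$ is a nonnegative measure on a linear subspace $V_i\subset\mathbb R^d$, with $p_i(V_i\setminus\{0\})>0$. The sum $V_1+\dots+V_M$ is direct.

Generic subspaces are independent whenever their dimensions sum to at most $d$.

**Assumption 2.2** (Unknown noise). The observations $Y^{(1)},\dots,Y^{(n)}$ are i.i.d. from $q^\star=p^\star*\nu$. Here $\nu=\mathsf{law}(\eta Z)$, and $Z$ is centered and $1$-sub-Gaussian. We call $\nu$ a *noise law of level $\eta$*.

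This allows $\mathbb E\|Z\|^2$ to be of order $d$. The inequality $|e^w-1|\le|w|e^{|w|}$ gives an absolute constant $c_0>0$ such that

$$|L_\nu(z)-1|\le1/2\quad\text{whenever }\eta\|z\|\le c_0.\tag{3}$$

Identifiability needs nothing more. Uniform rates need a quantitative condition.

**Assumption 2.3** (Nondegenerate modes). Each $V_i$ has dimension at most $k$. For some $\lambda\in(0,1]$,

$$\Big\|\sum_ix_i\Big\|\ge\lambda\max_i\|x_i\|\quad\text{for all }x_i\in V_i,\tag{4}$$

and, for every $i$, all unit vectors $u,v\in V_i$, and all $s,t\in\mathbb R$,

$$\int(\langle u,x\rangle-s)^2(\langle v,x\rangle-t)^2\,p_i(dx)\ge\lambda.\tag{5}$$

Condition (5) holds for some $\lambda>0$ exactly when $p_i$ is not carried by two affine hyperplanes of $V_i$. It requires no density. Let $\mathcal P$ be the class of laws on $\mathbb R^d$ satisfying Assumptions 2.1 and 2.3 with given $(M,k,\sigma,\lambda)$.

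**Dual coordinates.** Let $\Pi_i$ be the orthogonal projection onto $V_i$, and set

$$W_0=\Big(\sum_jV_j\Big)^\perp,\qquad W_i=W_0^\perp\cap\Big(\sum_{j\ne i}V_j\Big)^\perp.$$

Then $\mathbb R^d=W_0\oplus\dots\oplus W_M$, and $\Pi_i:W_i\to V_i$ is an isomorphism. Writing $z=z_0+\dots+z_M$ accordingly, we have

$$L_p(z)=1+\sum_{i=1}^MG_i(z),\qquad G_i(z):=\int(e^{\langle z,x\rangle}-1)\,p_i(dx)=G_i(z_i).\tag{6}$$

Each $G_i$ is nonconstant, so $L_p$ is a sum of nonconstant functions of separate variables. Objects attached to a second law $p'$ carry a prime.

## 3. Main results

### 3.1. Identifiability

We first show that the only possible ambiguity is an exchange of signal and noise. The proof is in Appendix A.1.

**Theorem 3.1.** *Let $p,p'$ satisfy Assumption 2.1, each with at least three modes and possibly with different subspaces. Suppose that $p*\nu=p'*\nu'$ for noise laws $\nu,\nu'$ of any level. Then either $(p,\nu)=(p',\nu')$, or there is an entire function $H$ with*

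$$L_{\nu'}=HL_p,\qquad L_\nu=HL_{p'}.$$

*The first alternative holds whenever $\nu'$ has level at most $\eta_0(p):=c_0/\operatorname{dist}(0,\mathcal Z(p))>0$.*

The second alternative does occur: take centered $p,p'$ and put $\nu=p'$, $\nu'=p$.

The next result, proved in Appendix A.2, shows that neither structural hypothesis can be dropped. We call $p,p'$ *confounded at level $\eta$* if $p*\nu=p'*\nu'$ for two noise laws of level $\eta$.

**Proposition 3.2.** *The following statements hold for every $\eta\in(0,1]$.*

*(a) Let $M\in\{1,2\}$ and $d\ge Mk$. For suitable $\sigma,\lambda$ depending only on $k$, the class $\mathcal P$ contains laws $p,p'$ that are confounded at level $\eta$ and satisfy $W_1(p,p')\gtrsim\eta^M$.*

*(b) Every compactly supported two-mode law with $\int x\,dp_1=\int x\,dp_2=0$ is confounded at level $\eta$ with a different law on the same subspaces.*

*(c) The conclusion of (b) also holds for a law on four lines in $\mathbb R^3$, any three of which are independent.*

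### 3.2. Stability of the zero set

For $p,p'\in\mathcal P$ and $\rho>0$, define

$$D_\rho(p,p')=\min\sum_{i=1}^M\Big(\|\Pi_i-\Pi_i'\|+\sup_{\|z\|\le\rho}|G_i(z)-G_i'(z)|\Big),$$

where the minimum is over labelings of the modes of $p'$. A bounded part of the zero set controls this distance linearly. The proof is in Appendix A.3.

**Proposition 3.3.** *Let $M\ge3$ and $\rho>0$. There are constants $r_0,C$, depending only on $(M,k,\sigma,\lambda,\rho)$, such that for every $d$ and all $p,p'\in\mathcal P$,*

$$D_\rho(p,p')\le C\sup\big\{|L_p(z)|:\ z\in\mathcal Z(p'),\ \|z\|\le r_0\big\}.$$

This inequality involves no noise law, so it applies to all of them at once.

### 3.3. Statistical convergence rate

**Zero-matching estimator.** Fix a sufficiently large $r=r(M,k,\sigma,\lambda)$, and put

$$\varepsilon_n=\sqrt{d\log n/n},\qquad \Omega=\{u+\mathrm i\xi:\ \|u\|<r,\ \|\xi\|<n+r\}.$$

Define the clipped empirical transform

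$$\widehat L(u+\mathrm i\xi)=\frac1n\sum_{j=1}^ne^{\mathrm i\langle\xi,Y^{(j)}\rangle}\min\big\{e^{\langle u,Y^{(j)}\rangle},\varepsilon_n^{-1}\big\}.$$

We choose the law on whose zero set this transform is smallest, and use its score in (2):

$$\hat p\in\operatorname*{argmin}_{p'\in\mathcal P}\ \sup_{z\in\mathcal Z(p')\cap\Omega}|\widehat L(z)|,\qquad \hat s_t=\nabla\log\hat p_t.\tag{7}$$

The noise enters the analysis through

$$\kappa(R)=\inf\Big\{|L_\nu(\mathrm i\xi+w)|:\ \xi\in\bigcup_{i=1}^MW_i,\ \|\xi\|\le R,\ w\in\mathbb C^d,\ \|w\|\le r\Big\},$$

where the $W_i$ belong to $p^\star$. This quantity measures how strongly the noise attenuates frequencies up to $R$. The following theorem is proved in Appendix A.4.

**Theorem 3.4.** *Let $M\ge3$ and $p^\star\in\mathcal P$. Suppose Assumption 2.2 holds with $\eta\le\bar\eta$, where $\bar\eta$ is any fixed number. If $n\ge C$ and $\varepsilon_n\le1$, then*

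$$\mathbb E\,D_1(p^\star,\hat p)\lesssim\varepsilon_n/\kappa(0)\tag{8}$$

*and, with $\Psi(R)=R^{\max\{k/2-1,0\}}\log^{1+k/4}(eR)$,*

$$\mathbb E\,W_1(p_{\rm out},p^\star)\lesssim\inf_{1\le R\le n}\Big\{\frac1R+\frac{\varepsilon_n\Psi(R)}{\kappa(R)}\Big\}.\tag{9}$$

*If $\eta\le c_0/r$, then $\kappa(0)\ge1/2$ for every noise law. If also $d\le\sqrt n$, then*

$$\mathbb E\,W_1(p_{\rm out},p^\star)\lesssim\sqrt{\log\log n/\log n}.\tag{10}$$

We record three consequences.

- *No noise floor.* Below a noise level that does not depend on $d$ or $n$, the sampler is consistent uniformly over all noise laws. The subspaces are estimated at rate $\varepsilon_n$.
- *Gaussian noise.* For Gaussian noise of unknown covariance, $\kappa(R)\ge e^{-\eta^2(R+r)^2/2}$. For fixed $d$ and any fixed $\eta$, (9) gives the familiar known-noise rate $1/\sqrt{\log n}$.
- *Intermittent noise.* If $\nu(\{0\})\ge4/5$ and $\eta\le c_0/r$, then (3) gives $\kappa(R)\ge2\nu(\{0\})-3/2\ge1/10$. For $k\ge2$ the rate is then $\widetilde O((d/n)^{1/k})$, with the noiseless exponent.

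For ordinary smooth noise, the exponents given by (9) are optimal. The proof is in Appendix A.5.

**Theorem 3.5.** *Let $M\ge3$, $k\ge2$, and $a,\beta>0$. Let $\mathcal Q$ be the set of pairs $(p^\star,\nu)$, with $p^\star\in\mathcal P$ and $\nu$ of level $\eta$, such that $\kappa(R)\ge a(1+\eta R)^{-\beta}$ for all $R\ge0$.*

*(a) Under the conditions of Theorem 3.4,*

$$\sup_{\mathcal Q}\mathbb E\,W_1(p_{\rm out},p^\star)\lesssim\Big((d/n)^{1/k}+(\eta^{2\beta}d/n)^{1/(k+2\beta)}\Big)\mathsf{poly}\log n.$$

*(b) Suppose $d\ge Mk$, $\sigma\ge3$, and $\lambda\le1/(2M)$. If $a$ and $\eta r$ are sufficiently small in terms of $\beta$, then every estimator $\tilde p$ satisfies*

$$\sup_{\mathcal Q}\mathbb E\,W_1(\tilde p,p^\star)\gtrsim n^{-1/k}+(\eta^{2\beta}/n)^{1/(k+2\beta)}.$$

*This holds even if $\tilde p$ is given the noise law, the subspaces, and all mode labels.*

## 4. Analysis

**Proof sketch of Theorem 3.1.** By (6) and the theorem of Rubel et al. (1978), $L_p$ is a prime factor of $L_{p*\nu}$. It therefore divides $L_{p'}$ or $L_{\nu'}$. In the first case, the transforms of $p$ and $p'$ differ by the exponential of a quadratic polynomial. With two modes this can happen, as in Proposition 3.2(a). A third mode forces the quadratic part to vanish.

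**Proof sketch of Proposition 3.3.** We normalize the differences along a sequence of counterexamples and pass to a limit. The difficulty is that a bound on one ball gives compactness only on smaller balls, so the limit could be zero. The third mode resolves this. On the zero set, a large value of one $G_i$ is balanced by values of about half that size in two other modes, so bounds propagate outward. The limit is a nonzero first-order deformation that preserves the zero set. An argument modeled on Pexider's functional equation shows that no such deformation exists.

**Proof sketch of Theorem 3.4.** Fix a high frequency in one mode of $\hat p$. Bounded complex frequencies in two other modes complete it to a zero of $L_{\hat p}$. At that zero, (7) controls the error in the first mode, with one division by $\kappa(R)$. Misalignment of the subspaces adds a term that grows with the frequency. We choose the completing frequencies holomorphically and expand in a power series, as in the Wiener–Lévy theorem. The extra term then becomes a sum of small translations, whose $W_1$ cost does not depend on $R$.

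**Proof sketch of Theorem 3.5.** The upper bound optimizes (9). The lower bound is a standard Assouad construction within one mode.

## 5. Discussion

Three independent modes carry enough information to remove noise of unknown law, with the exponent that would be available if the law were known.

Our guarantees are statistical. The estimator (7) is not a denoising score matching estimator, and we do not know how to compute it efficiently. The radius $r$ and the constants come from compactness, so they are independent of $d$ but not explicit in $(M,k,\sigma,\lambda)$. We have not determined whether the factor $d$ in Theorem 3.5(a) is necessary. Finally, Proposition 3.2(c) leaves open which dependent arrangements are identifiable.

## A. Proof of Theorems and Propositions

We abbreviate $F=L_p$ and $F'=L_{p'}$. Two classical facts extend to several variables by restriction to a complex line. A nonconstant entire function omits at most one value (Picard). If entire functions $F_m$ converge locally uniformly to $F\not\equiv0$, then every zero of $F$ is a limit of zeros of $F_m$ (Hurwitz).

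We also use three facts about $\mathcal P$.

- Each member lives in dimension at most $Mk$, so $\int e^{c\|x\|^2}dp\le2$.
- For fixed $d$, every sequence in $\mathcal P$ has a subsequence along which the projections $\Pi_i$ converge and the measures $p_i$ converge weakly. By the uniform tail bound, the limit belongs to $\mathcal P$ and the $G_i$ converge locally uniformly.
- Write $w\in W_i$ as $\sum_jx_j$ with $x_j\in V_j$. Then $\|w\|^2=\langle w,x_i\rangle\le\|\Pi_iw\|\|w\|/\lambda$. Hence

$$\lambda\|z_i\|\le\|\Pi_iz_i\|=\|\Pi_iz\|\le\|z\|\qquad(1\le i\le M).\tag{11}$$

### A.1. Proof of Theorem 3.1

The following lemma is proved in Appendix B.1.

**Lemma A.1.** *Let $p,p'$ satisfy Assumption 2.1, each with at least three modes.*

*(a) The set $\mathcal Z(p)$ is nonempty, and every entire function vanishing on it is an entire multiple of $F$.*

*(b) If a product of two entire functions vanishes on $\mathcal Z(p)$, then one factor does.*

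*(c) If $\mathcal Z(p')\subset\mathcal Z(p)$, then $p=p'*\delta_b$ for some $b\in\mathbb R^d$.*

The product $F'L_{\nu'}=FL_\nu$ vanishes on $\mathcal Z(p)$. Suppose first that $F'$ does. By (c), $p$ and $p'$ are translates. Their means agree because the noise laws are centered, so $p=p'$. Then $L_\nu=L_{\nu'}$.

Otherwise, (b) and (a) give $L_{\nu'}=HF$, and therefore $L_\nu=HF'$. In this case $L_{\nu'}$ vanishes at a point of $\mathcal Z(p)$ nearest to the origin. By (3), this is impossible at level $\eta_0(p)$. ∎

### A.2. Proof of Proposition 3.2

**Part (a).** A centered Gaussian law with covariance at most $\eta^2I/4$ is a noise law of level $\eta$.

For $M=1$, let $p$ be uniform on $\{-1,0,1\}^k\subset V_1$. No nonzero quadratic polynomial vanishes on this set, so (5) holds for some $\lambda$. Put $\nu=\mathcal N(0,\eta^2\Pi_1/4)$, $p'=p*\nu$, and $\nu'=\delta_0$. Convolution within $V_1$ preserves (5). Testing against the distance to $\mathbb Z^k$ gives $W_1(p,p')\gtrsim\eta$.

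For $M=2$, let $A_1,A_2\in\mathbb R^{d\times k}$ be orthonormal bases of orthogonal subspaces. With $\alpha=c\eta^2$, set

$$A_1'=A_1\cosh\alpha+A_2\sinh\alpha,\qquad A_2'=A_1\sinh\alpha+A_2\cosh\alpha.$$

The matrix $S=A_i'A_i'^\top-A_iA_i^\top$ is the same for $i=1,2$, and $\|S\|\le\eta^2/8$ for small $c$. Define

$$p=\tfrac12\sum_i\mathcal N(0,A_iA_i^\top),\qquad p'=\tfrac12\sum_i\mathcal N(0,A_i'A_i'^\top).$$

Both laws belong to $\mathcal P$ for suitable fixed parameters, and

$$p*\mathcal N(0,\eta^2I/8+S)=p'*\mathcal N(0,\eta^2I/8).$$

Testing against the distance to $V_1\cup V_2$ gives $W_1(p,p')\gtrsim\sinh\alpha\gtrsim\eta^2$.

**Parts (b) and (c).** Let $p$ be centered and compactly supported. Suppose $\mu$ is a compactly supported signed measure of mass one and mean zero such that

$$p*\mu\ge0,\qquad\mu\ge-Kp^{*2}.\tag{12}$$

For small $\epsilon>0$, put

$$\mu_\epsilon=(1-\epsilon)\delta_0+\epsilon\mu,\quad p'=p*\mu_\epsilon,\quad\nu'=(1-K\epsilon)\delta_0+K\epsilon p^{*2},\quad\nu=\mu_\epsilon*\nu'.$$

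Then $p*\nu=p'*\nu'$. For $K\ge1$, (12) gives

$$\nu=(1-\epsilon)(1-K\epsilon)\delta_0+\epsilon\big[(1-\epsilon)Kp^{*2}+(1-K\epsilon)\mu\big]+K\epsilon^2p^{*2}*\mu\ge0.$$

Both $\nu$ and $\nu'$ are centered, lie in a fixed ball, and tend to $\delta_0$ in total variation. They therefore have level $\eta$ for small $\epsilon$. It remains to choose $\mu$ so that $p*\mu$ differs from $p$ and lies on the same subspaces.

For (b), take $\mu=(p_1^{*2}-p_1*p_2+p_2^{*2})/m$, where the normalizing mass satisfies $m\ge1/4$. Then $p*\mu=(p_1^{*3}+p_2^{*3})/m$, and (12) holds with $K=2$. The support radius of $p*\mu$ is three times that of $p$.

For (c), let $p$ be uniform on $\{\pm1\}^3$, which lies on the four diagonals of the cube. Take $\mu=(\delta_{-2}-\delta_0+\delta_2)^{\otimes3}$ and $K=64$. Then $p*\mu$ is uniform on $\{\pm3\}^3$. ∎

### A.3. Proof of Proposition 3.3

We use two lemmas, proved in Appendices B.2 and B.3.

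**Lemma A.2.** *There are radii $\rho(A)$, for $A\ge1$, and a radius $\rho_*\ge\max\{1,\rho(11)\}$, depending otherwise only on $(\sigma,\lambda)$, with the following properties for all $p\in\mathcal P$ and distinct modes $j,l$.*

*(a) If $|v|\le A$, there are $z_j\in W_j^{\mathbb C}$ and $z_l\in W_l^{\mathbb C}$ of norm at most $\rho(A)$ such that $G_j(z_j)+G_l(z_l)=v$ and $|G_j(z_j)-v/2|\le1$.*

*(b) There is a holomorphic map $\zeta:\{|v|<3\}\to(W_j+W_l)^{\mathbb C}$ with $\|\zeta(v)\|\le\rho_*$ and $F(\zeta(v))=1-v$.*

**Lemma A.3.** *Let $G_1,G_2$ be nonconstant entire functions and let $h_1,h_2$ be entire. Suppose $h_1(z_1)+h_2(z_2)$ is constant on $\{G_1(z_1)+G_2(z_2)=v\}$ for each $v$ in a nonempty open set. Then $h_i=cG_i+c_i$ for $i=1,2$, with constants $c,c_1,c_2\in\mathbb C$.*

By monotonicity we may assume $\rho\ge\rho_*$. Both sides of the desired inequality are unchanged by restricting to the span of the two arrangements, or by embedding that span in a larger space. We may therefore take $d=2Mk$.

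Suppose the proposition fails. Then there are laws $p^{(m)},p'^{(m)}\in\mathcal P$, with transforms $F_m,F_m'$, such that

$$D_m:=D_\rho(p^{(m)},p'^{(m)})>m\sup\{|F_m(z)|:F_m'(z)=0,\ \|z\|\le m\}.\tag{13}$$

The numbers $D_m$ are positive and bounded. Pass to a subsequence with limits $p,p'\in\mathcal P$.

**Step 1: the limits coincide.** By Hurwitz's theorem and (13), $F$ vanishes on $\mathcal Z(p')$. Lemma A.1(c) gives $p=p'*\delta_b$.

Fix $i$. For each $j$, the law $p$ is carried by the union of $b+V_j'$ and $b+\sum_{l\ne j}V_l'$. By (5), one of these two affine spaces contains $V_i$. The second cannot do so for every $j$, since $\bigcap_j\sum_{l\ne j}V_l'=\{0\}$. Hence, for some $j$, we have $b\in V_j'$ and $V_i\subset V_j'$.

By symmetry, each $V_j'$ is contained in one of the subspaces of $p$. Independence now shows that the arrangements agree up to labeling, and that $b\in V_1\cap V_2=\{0\}$. Thus $p=p'$ and $D_m\to0$.

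Use the labelings that attain $D_m$, and set

$$\dot\Pi_{m,i}=(\Pi_{m,i}-\Pi_{m,i}')/D_m,\qquad\dot G_{m,i}=(G_{m,i}-G_{m,i}')/D_m.$$

**Step 2: the functions $\dot G_{m,i}$ are uniformly bounded on every ball.** In this step we use the dual coordinates of $p'^{(m)}$. Since $\Pi_{m,i}'(z-z_i)=0$, we have $\|\Pi_{m,i}(z-z_i)\|\le D_m\|z-z_i\|$. Together with (11), this gives

$$\dot G_{m,i}(z)=\dot G_{m,i}(z_i)+O(1)\tag{14}$$

uniformly in $m$, for $z$ in any fixed ball.

Call $A\ge1$ *good* if, for every $s>0$,

$$\limsup_{m\to\infty}\ \max_i\ \sup\big\{|\dot G_{m,i}(w)|:\ w\in(W_{m,i}')^{\mathbb C},\ \|w\|\le s,\ |G_{m,i}'(w)|\le A\big\}<\infty.$$

Take such a point $w$ and two other modes $j,l$. Apply Lemma A.2(a) to $p'^{(m)}$ with $v=-1-G_{m,i}'(w)$. It gives a zero $w+z_j+z_l$ of $F_m'$ with

$$\|z_j\|,\|z_l\|\le\rho(A+1),\qquad|G_{m,j}'(z_j)|,|G_{m,l}'(z_l)|\le(A+3)/2.$$

For large $m$, (13) bounds $|\sum_b\dot G_{m,b}|$ by $1/m$ at this zero. By (14) and $\dot G_{m,b}(0)=0$,

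$$|\dot G_{m,i}(w)|\le|\dot G_{m,j}(z_j)|+|\dot G_{m,l}(z_l)|+O(1).$$

For $A=10$, the first two terms on the right are at most one, because $\rho(11)\le\rho$. Thus $10$ is good. In general, $A$ is good whenever $(A+3)/2$ is. Iterating shows that every $A$ is good. The $G_{m,i}'$ are uniformly bounded on each ball, so (14) proves the claim.

**Step 3: the linearized equation.** By Montel's theorem, along a subsequence $\dot G_{m,i}\to\dot G_i$ locally uniformly and $\dot\Pi_{m,i}\to\dot\Pi_i$. The limits satisfy

$$\sum_i\Big(\|\dot\Pi_i\|+\sup_{\|z\|\le\rho}|\dot G_i(z)|\Big)=1.\tag{15}$$

Put $B_i=\Pi_i\dot\Pi_i$. The identity $\Pi-\Pi'=\Pi(\Pi-\Pi')+(\Pi-\Pi')\Pi'$ gives $\dot\Pi_i=B_i+B_i^\top$ and $B_i\Pi_i=0$. Also,

$$\dot G_{m,i}(z)-\dot G_{m,i}(\Pi_{m,i}'z)=\frac{G_{m,i}(\Pi_{m,i}z)-G_{m,i}(\Pi_{m,i}'z)}{D_m}\longrightarrow\langle\nabla G_i(z),B_iz\rangle.$$

From now on we use the dual coordinates of $p$. Applying this limit at $z$ and at $z_i$ yields

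$$\dot G_i(z)=\dot G_i(z_i)+\langle\nabla G_i(z_i),B_i(z-z_i)\rangle.\tag{16}$$

By Hurwitz's theorem and (13), the function $\Phi:=\sum_i\dot G_i$ vanishes on $\mathcal Z(p)$.

**Step 4: the subspaces do not move.** We start with an observation. For a nonzero $w\in W_i$ with $i\ge1$, the function $t\mapsto G_i(tw)$ has positive second derivative at zero, by (5). It is not affine, so it is not injective on $\mathbb C$. Hence the set $U(w)$ of values that it takes at two distinct points is nonempty and open.

Let $w\in W_0$ or $w\in W_3$ be nonzero, and put $b_i=B_iw\in V_i$. We claim that there are linear functions $\ell_1,\ell_2$ such that

$$h_i(z_i)=\langle\nabla G_i(z_i),b_i\rangle+\ell_i(z_i),\qquad i=1,2,$$

satisfy the hypothesis of Lemma A.3.

Suppose $w\in W_0$. For a zero $z=z_1+z_2+z_3$ of $F$, subtract $\Phi(z)=0$ from $\Phi(z+w)=0$. By (16), the claim holds with $\ell_1=\ell_2=0$, for every level $v=-1-G_3(z_3)$.

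Suppose $w\in W_3$. For each $u\in U(w)$, choose $t\ne t'$ with $G_3(tw)=G_3(t'w)=u$. Whenever $G_1(z_1)+G_2(z_2)=-1-u$, the function $\Phi$ vanishes at both $z_1+z_2+tw$ and $z_1+z_2+t'w$. Subtracting and dividing by $t-t'$ gives

$$\sum_{i=1}^2\big[\langle\nabla G_i(z_i),b_i\rangle+\ell_{i,u}(z_i)\big]=C(u),\tag{17}$$

where $C(u)$ does not depend on $z_1,z_2$, and

$$\ell_{i,u}(z_i)=\frac{\langle\nabla G_3(tw)-\nabla G_3(t'w),B_3z_i\rangle}{t-t'}.$$

It remains to show that $\ell_{i,u}$ does not depend on $u$. Fix $u,u'\in U(w)$ and a nonzero $w_1\in W_1$. By Picard's theorem, there is $y\in U(w_1)$ such that $-1-u-y$ and $-1-u'-y$ are both values of $G_2$. Choose $s\ne s'$ with $G_1(sw_1)=G_1(s'w_1)=y$. The bracket with $i=1$ in (17) takes equal values at $sw_1$ and $s'w_1$, both for $u$ and for $u'$. Subtracting these two equalities gives $\ell_{1,u}(w_1)=\ell_{1,u'}(w_1)$. The same argument applies to $\ell_{2,u}$, which proves the claim.

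Lemma A.3 now gives

$$\langle\nabla G_1,b_1\rangle+\ell_1=cG_1+c_1\quad\text{on }W_1^{\mathbb C}.$$

All terms except $\ell_1$ are bounded on $\mathrm iW_1$, so $\ell_1=0$. The measure $(\langle b_1,x\rangle-c)\,p_1(dx)$ therefore has constant Fourier transform, and is a multiple of $\delta_0$. If $b_1\ne0$, then $p_1$ is carried by an affine hyperplane together with the origin, contrary to (5). Thus $B_1w=0$.

By relabeling, $B_i$ vanishes on every $W_j$ with $j\ne i$, and hence on $V_i^\perp$. Since also $B_i\Pi_i=0$, we obtain $B_i=0$ and $\dot\Pi_i=0$.

**Step 5: the components do not move.** We now have $\sum_i\dot G_i(z_i)=0$ on $\mathcal Z(p)$. Apply Lemma A.3 to each pair of modes, using a third mode to vary the level. Since $\dot G_i(0)=0$, we get $\dot G_i=cG_i$ with a common constant $c$. On the nonempty set $\mathcal Z(p)$ this gives $0=\Phi=-c$. All $\dot G_i$ vanish, contradicting (15). ∎

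### A.4. Proof of Theorem 3.4

The next two lemmas are proved in Appendices B.4 and B.5.

**Lemma A.4.** *The error $\delta:=\sup_\Omega|\widehat L-L_{q^\star}|$ satisfies $\mathbb E\delta\lesssim\varepsilon_n$.*

**Lemma A.5.** *For every $\hat p\in\mathcal P$, the sampler (2) with score $\nabla\log\hat p_t$ satisfies $W_1(p_{\rm out},\hat p)\lesssim\sqrt{d/n}$.*

Let $r_0$ be given by Proposition 3.3 with $\rho=\rho_*$, and take $r=1+\max\{r_0,\rho_*\}$. Since $\Omega$ is open, Hurwitz's theorem shows that the criterion in (7) is jointly lower semicontinuous in the data and $p'$. Compactness of $\mathcal P$ then provides a measurable minimizer. Write $p=p^\star$, $p'=\hat p$, and $D=D_{\rho_*}(p,p')$, with the optimal labeling.

**Low frequencies.** The criterion at $p$ is at most $\delta$, because $L_{q^\star}$ vanishes on $\mathcal Z(p)$. Therefore

$$|F(z)L_\nu(z)|\le2\delta\quad\text{for }z\in\mathcal Z(p')\cap\Omega.\tag{18}$$

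Proposition 3.3 gives $D\lesssim\delta/\kappa(0)$, which proves (8).

**Reduction to single modes.** Let $Q_i$ be the orthogonal projection onto $W_i'$. Let $O_i$ be the projection onto $V_i'$ along $W_i'^\perp=W_0'\oplus\sum_{j\ne i}V_j'$. Then $O_i=O_iQ_i$ and $\|O_i\|\le1/\lambda$.

If $f$ is $1$-Lipschitz with $f(0)=0$, then $\sum_if\circ O_i$ is $(M/\lambda)$-Lipschitz and equals $f$ on $\bigcup_iV_i'$. Each $x\in\bigcup_iV_i$ is within $D\|x\|$ of that set. Duality gives

$$W_1(p,p')\lesssim D+\sum_iW_1(Q_{i\#}p,Q_{i\#}p').\tag{19}$$

Fix $i$ and $1\le R\le n$. Let $f$ be $1$-Lipschitz on $W_i'$ with $f(0)=0$. Multiply it by a radial cutoff that decreases linearly between radii $\ell$ and $2\ell$, where $\ell=C\sqrt{\log(eR)}$. The result $f_\ell$ is $3$-Lipschitz. Convolve $f_\ell$ at scale $1/R$ with a fixed real Schwartz kernel of integral one whose Fourier transform is supported in the unit ball. This produces

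$$g(y)=\int_{\xi\in W_i',\,\|\xi\|\le R}\check g(\xi)e^{\mathrm i\langle\xi,y\rangle}d\xi,\qquad\operatorname{Lip}(g)\lesssim1.$$

The integrals of $f$ and $g$ differ by $O(1/R)$ under either projected law. By Cauchy–Schwarz and Plancherel,

$$\int|\check g|\lesssim\|f_\ell\|_{H^1}\Big(\int_{\|\xi\|\le R}\frac{d\xi}{1+\|\xi\|^2}\Big)^{1/2}\lesssim\Psi(R).\tag{20}$$

Put $\phi(\xi)=F(\mathrm i\xi)$ and $\phi'(\xi)=F'(\mathrm i\xi)$. It remains to bound $\int\check g\,(\phi-\phi')$.

**High frequencies.** Choose two other modes of $p'$, and let $\zeta$ be the map from Lemma A.2(b). For $\xi\in W_i'$, put $\zeta_\xi=\zeta(\phi'(\xi))$. By (6),

$$F'(\mathrm i\xi+\zeta_\xi)=\phi'(\xi)+F'(\zeta_\xi)-1=0.$$

The identity $e^{s+t}=e^s+e^t-1+(e^s-1)(e^t-1)$ then gives

$$\phi(\xi)-\phi'(\xi)=F(\mathrm i\xi+\zeta_\xi)-(F-F')(\zeta_\xi)-E(\xi),\tag{21}$$

where

$$E(\xi)=\int(e^{\mathrm i\langle\xi,x\rangle}-1)(e^{\langle\zeta_\xi,x\rangle}-1)\,p(dx).$$

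Assume for now that $2DR\le\lambda$. We bound the three terms of (21) for $\|\xi\|\le R$.

- *First term.* For $j\ne i$, we have $\Pi_j\xi=(\Pi_j-\Pi_j')\xi$. By (4), the projection of $\xi$ onto $\sum_{j\ne i}V_j$ has norm at most $D\|\xi\|/\lambda$. Decomposing $\xi$ along the $V_j'$ gives the same bound for its projection onto $W_0$. Hence $\operatorname{dist}(\xi,W_i)\le1$. Since $\|\zeta_\xi\|\le r-1$, (18) gives $|F(\mathrm i\xi+\zeta_\xi)|\le2\delta/\kappa(R)$.

- *Second term.* Its modulus is at most $D$, because $\|\zeta_\xi\|\le\rho_*$.

- *Third term.* Expand $e^{\langle\zeta(v),x\rangle}-1=\sum_{m\ge0}c_m(x)v^m$. Cauchy's estimate on $|v|=2$ gives

  $$\sum_m|c_m(x)|\le2e^{\rho_*\|x\|}\sup_{|v|=2}|\langle\zeta(v),x\rangle|.$$

  If $x\in V_i$, then $|\langle\zeta(v),x\rangle|\le\rho_*D\|x\|$, since $\zeta(v)$ annihilates $V_i'$. If $x\in V_j$ with $j\ne i$, then $\|Q_ix\|\le D\|x\|$. In both cases,

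  $$\|Q_ix\|\sum_m|c_m(x)|\le2\rho_*D\|x\|^2e^{\rho_*\|x\|}.$$

  Now $\phi'(\xi)^m$ is the characteristic function of a sum $S_m$ of $m$ independent draws from $Q_{i\#}p'$. By Fubini's theorem,

  $$\Big|\int\check gE\Big|=\Big|\int\sum_mc_m(x)\,\mathbb E\big[g(S_m+Q_ix)-g(S_m)\big]\,p(dx)\Big|\lesssim D.$$

Combining these bounds with (19), (20), and $D\lesssim\delta/\kappa(R)$, we obtain

$$W_1(p,p')\lesssim1/R+\delta\Psi(R)/\kappa(R).\tag{22}$$

If $2DR>\lambda\ge2D$, apply (22) at the smaller radius $\lambda/(2D)$ and use the monotonicity of $\Psi/\kappa$. If $2D>\lambda$, use $W_1(p,p')\lesssim1\lesssim D$. Thus (22) holds in all cases. Lemmas A.4 and A.5 give (9), since $\Psi(R)/\kappa(R)\ge1$.

**Arbitrary small noise.** If $\eta\le c_0/r$, then (3) gives $\kappa(0)\ge1/2$. The function $F-F'$ is bounded by $D$ on the unit ball and by $Ce^{C\|z\|^2}$ everywhere. Apply the three-circles theorem on complex lines, with radii $1,R,2R$, and then Jensen's inequality. With $\theta=\log2/\log(2R)$, this gives

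$$\mathbb E\sup_{\|\xi\|\le R}|\phi(\xi)-\phi'(\xi)|\lesssim\varepsilon_n^{\theta}e^{CR^2}.$$

For $d\le\sqrt n$ and $R=c\sqrt{\log n/\log\log n}$ with $c$ small, the right side is at most $C\exp(-c\log n/\log\log n)$. Using this directly in (19) and (20), together with Lemma A.5, proves (10). ∎

### A.5. Proof of Theorem 3.5

**Upper bound.** Let $h=\max\{\varepsilon_n^{2/k},(\eta^{2\beta}\varepsilon_n^2)^{1/(k+2\beta)}\}$, and take $R=\max\{1,1/h\}$ in (9). Then $\varepsilon_nR^{k/2}(1+\eta R)^\beta\lesssim1$, so the risk is at most $Ch\log^{1+k/4}(en)$.

**Lower bound: the noise.** Fix orthogonal $k$-dimensional subspaces $V_1,\dots,V_M$. Let $Z=Ug/2$, where $g$ is standard Gaussian on $V_1$, and $U$ is independent of $g$ with $\mathbb P(U\le s)=s^\beta$ on $[0,1]$. This vector is centered and $1$-sub-Gaussian.

For $z$ as in the definition of $\kappa(R)$, write $\eta\Pi_1z=x+\mathrm iy$. Then $\|x\|\le\eta r\le1$ and $\|y\|\le1+\eta R$. Moreover,

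$$L_\nu(z)=\mathbb E\exp\big(U^2\langle x+\mathrm iy,x+\mathrm iy\rangle/8\big).$$

With constants depending only on $\beta$, we have $\mathbb Ee^{-U^2\|y\|^2/8}\asymp(1+\|y\|)^{-\beta}$ and

$$\big|L_\nu(z)-\mathbb Ee^{-U^2\|y\|^2/8}\big|\lesssim\|x\|(1+\|y\|)\,\mathbb E\big[U^2e^{-U^2\|y\|^2/8}\big]\lesssim\eta r(1+\|y\|)^{-\beta-1}.$$

Hence $\kappa(R)\ge a(1+\eta R)^{-\beta}$ when $a$ and $\eta r$ are small.

**The hypotheses.** Identify $V_1$ with $\mathbb R^k$, and let $\varphi_s$ be the density of $\mathcal N(0,s^2I_k)$. Fix an integer $m>\beta$. Choose a nonzero function $\psi=\partial_1^m\psi_0$, with $\psi_0\in C_c^\infty((0,1)^k)$ and $\|\psi\|_\infty\le\frac12\min_{[0,1]^k}\varphi_1$.

Place $J=\lfloor1/h\rfloor^k$ disjointly supported copies $\psi_j=\psi((\cdot-x_j)/h)$ in the unit cube. For $\theta\in\{\pm1\}^J$, let $p^\theta$ give weight $1/M$ to each mode. Its first mode has density $\varphi_1+\sum_j\theta_j\psi_j$, and its other modes are standard Gaussian.

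All these densities lie between $\varphi_1/2$ and $3\varphi_1/2$, so $p^\theta$ is $3$-sub-Gaussian. For a standard Gaussian, the integral in (5) is at least one, as its second Hermite component shows. Thus $p^\theta\in\mathcal P$. Testing against $ch\sum_j(\theta_j-\theta_j')\psi_j\circ\Pi_1$ gives

$$W_1(p^\theta,p^{\theta'})\gtrsim h^{k+1}\,\#\{j:\theta_j\ne\theta_j'\}.\tag{23}$$

**The divergences.** Let $\|f\|_*^2=\int f(y)^2e^{\|y\|^2/2}dy$. If $f$ is supported in the unit cube, Minkowski's inequality gives

$$\|f*K\|_*\lesssim\|f\|_2\int|K(x)|e^{\|x\|^2/2}dx.$$

Apply this to $\psi_j*\varphi_s$ with $s\le1/2$, both directly and after moving the $m$ derivatives onto $\varphi_s$. It yields $\|\psi_j*\varphi_s\|_*\lesssim h^{k/2}\min\{1,(h/s)^m\}$. Averaging over $s=\eta U/2$ and using $m>\beta$, we obtain

$$\|\psi_j*\nu\|_*\lesssim h^{k/2}\min\{1,(h/\eta)^\beta\}.$$

Under every hypothesis, the noisy first mode has density at least $ce^{-\|y\|^2/2}$. For neighboring hypotheses, one labeled observation therefore has $\chi^2$ divergence at most $Ch^k\min\{1,(h/\eta)^{2\beta}\}$.

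Take $h=c\max\{n^{-1/k},(\eta^{2\beta}/n)^{1/(k+2\beta)}\}$ with $c$ small. The laws of $n$ labeled observations under neighboring hypotheses are then within $1/2$ in total variation. Assouad's lemma and (23) give risk at least $cJh^{k+1}\gtrsim h$. ∎

## B. Proof of Lemmas

### B.1. Proof of Lemma A.1

We use the following published result.

**Theorem** (Rubel et al., 1978). *If $M\ge3$ and $f_1,\dots,f_M$ are nonconstant entire functions on $\mathbb C$, then $\{t\in\mathbb C^M:\sum_if_i(t_i)=0\}$ is an irreducible analytic set.*

In particular, a product of entire functions vanishes on this set only if one factor does.

**Part (a).** By Picard's theorem, $G_1(z_1)+G_2(z_2)$ takes every value, so $\mathcal Z(p)\ne\emptyset$. The gradient of $F$ vanishes only where all the $\nabla G_i(z_i)$ vanish. This is an analytic set of codimension at least three. If an entire function $\Phi$ vanishes on $\mathcal Z(p)$, then $\Phi/F$ is holomorphic off that set. It extends across the set by Riemann's second extension theorem.

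**Part (b).** Suppose $\Phi_0\Phi_1$ vanishes on $\mathcal Z(p)$, while $\Phi_0(z^0)\ne0$ and $\Phi_1(z^1)\ne0$ for some $z^0,z^1\in\mathcal Z(p)$. Choose polynomial curves $\gamma_1$ in $(W_0+W_1)^{\mathbb C}$ and $\gamma_i$ in $W_i^{\mathbb C}$, for $i\ge2$, such that

$$\sum_i\gamma_i(0)=z^0,\qquad\sum_i\gamma_i(1)=z^1,\qquad G_i(\gamma_i(2))\ne G_i(\gamma_i(0)).$$

Pulling back $F,\Phi_0,\Phi_1$ by $t\mapsto\sum_i\gamma_i(t_i)$ contradicts the theorem above.

**Part (c).** By (a), $F=HF'$ for an entire function $H$. If $H$ vanished on $\mathcal Z(p)$, then $H=FH_1$ and $H_1F'=1$. This is impossible, because $F'$ has zeros. So $F'$ vanishes on $\mathcal Z(p)$, by (b). Applying (a) again shows that $H$ has no zeros.

Write $H=e^P$ with $P(0)=0$. By Hadamard's factorization theorem, $P$ is a polynomial of degree at most two on every complex line through the origin. Since $F,F'>0$ on $\mathbb R^d$,

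$$P(z)=\langle b,z\rangle+\tfrac12\langle z,Sz\rangle$$

with $b$ real and $S$ real symmetric. We must show that $S=0$.

We first claim that, for every $i$, the space $S(V_i^\perp)$ lies in some $V_{j(i)}'$. Otherwise there is $u\in V_i^\perp$ with $Su\notin\bigcup_jV_j'$. Choose $v_j\perp V_j'$ with $\langle v_j,Su\rangle\ne0$. Also choose $w\in W_i$ with $f:=\partial_wF=\partial_wG_i\not\equiv0$. Then

$$e^{-P}f=\partial_wP+\sum_j\big(\partial_wG_j'+(\partial_wP)G_j'\big).$$

The first term is affine, and the $j$-th summand is affine along $v_j$. Hence $\prod_j\partial_{v_j}^2$ annihilates $e^{-P}f$, that is,

$$\prod_j(\partial_{v_j}-\partial_{v_j}P)^2f=0.$$

Evaluate this identity at $z+tu$. The function $f$ and all its derivatives are invariant along $u$. The left side is therefore a polynomial in $t$ with top coefficient $f(z)\prod_j\langle v_j,Su\rangle^2$. This coefficient is not identically zero, a contradiction.

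Since $V_i^\perp+V_l^\perp=\mathbb R^d$ for $i\ne l$, the range of $S$ lies in $V_{j(i)}'+V_{j(l)}'$. If two of $j(1),j(2),j(3)$ coincide, the range lies in a single $V_j'$. If they are distinct, it lies in

$$(V_{j(1)}'+V_{j(2)}')\cap(V_{j(1)}'+V_{j(3)}')=V_{j(1)}'.$$

In either case, $S$ vanishes on $V_j'^\perp$ for some $j$.

Let $\xi\in W_j'$. Under $p'$, the variable $\langle\xi,X\rangle$ has an atom at zero, so $F'(\mathrm it\xi)$ does not tend to zero as $t\to\infty$. But

$$e^{-t^2\langle\xi,S\xi\rangle/2}|F'(\mathrm it\xi)|=|F(\mathrm it\xi)|\le1.$$

Thus $\langle\xi,S\xi\rangle\ge0$. Since $\mathbb R^d=W_j'\oplus V_j'^\perp$, it follows that $S\succeq0$. Exchanging $p$ and $p'$ gives $-S\succeq0$. Hence $S=0$ and $p=p'*\delta_b$. ∎

### B.2. Proof of Lemma A.2

Let $\Gamma$ be the set of functions $t\mapsto\mathbb Ee^{t\xi}-1$, where $\xi$ is a real $\sigma$-sub-Gaussian variable with $\mathbb E\xi^4\ge\lambda^5$. This set is compact under locally uniform convergence, and its members are nonconstant. By (5) and (11), it contains $t\mapsto G_j(tw)$ for every unit vector $w\in W_j$.

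It suffices to solve the corresponding equations for pairs in $\Gamma$, with uniformly bounded solutions. By compactness, it is enough to find eventually bounded solutions along every convergent sequence $(\gamma_m,\tilde\gamma_m)\to(\gamma,\tilde\gamma)$.

For (a), let also $v_m\to v$. By Picard's theorem, choose $y$ with $|y-v/2|<1/2$ such that $y=\gamma(t)$ and $v-y=\tilde\gamma(s)$ for some $t,s$. Hurwitz's theorem gives $t_m\to t$ and $s_m\to s$ with $\gamma_m(t_m)=y$ and $\tilde\gamma_m(s_m)=v_m-y$.

For (b), Bloch's theorem shows that a nonconstant entire function has holomorphic right inverses on arbitrarily large discs. Let $h$ be such an inverse of $\gamma$ on $\{|w-y|<5\}$. Starting from a larger disc and moving its center slightly, we may assume that $-y$ is a value of $\tilde\gamma$. There are then bounded $s_m$ with $\tilde\gamma_m(s_m)=-y$.

The functions $\gamma_m\circ h$ converge to the identity uniformly on $\{|w-y|\le4\}$. By Rouché's theorem, for large $m$ they have holomorphic right inverses $\iota_m:\{|w-y|<3\}\to\{|w-y|<4\}$. The functions $t_m(v)=h(\iota_m(y-v))$ are holomorphic and uniformly bounded on $\{|v|<3\}$. They satisfy $\gamma_m(t_m(v))+\tilde\gamma_m(s_m)=-v$, as required. ∎

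### B.3. Proof of Lemma A.3

The function $G_1+G_2$ is onto. So there is a nonempty open set on which it is a submersion with values in the given open set. There, $(dh_1,dh_2)$ is proportional to $(dG_1,dG_2)$, and hence

$$dh_1\otimes dG_2=dG_1\otimes dh_2.$$

This identity holds everywhere by analytic continuation. Fixing $z_2$ and a direction in which $dG_2\ne0$ gives $dh_1=c\,dG_1$ for a constant $c$. Substituting back gives $dh_2=c\,dG_2$. ∎

### B.4. Proof of Lemma A.4

For $Y\sim q^\star$ and $\|u\|\le r$, we have $\mathbb Ee^{2\langle u,Y\rangle}\le C$. The clipping bias is therefore at most $C\varepsilon_n$. Each summand of $\widehat L$ has modulus at most $\varepsilon_n^{-1}$ and second moment at most $C$.

The set $\Omega$ has an $n^{-2}$-net of log-cardinality at most $Cd\log n$. By Bernstein's inequality and a union bound, the expected maximal fluctuation on this net is at most

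$$C\sqrt{d\log n/n}+C\varepsilon_n^{-1}d\log n/n\lesssim\varepsilon_n.$$

Each summand is $2\varepsilon_n^{-1}\|Y^{(j)}\|$-Lipschitz in $z$, and $\mathbb E\|Y\|\lesssim\sqrt d$. Passing from the net to $\Omega$ costs at most $C\varepsilon_n^{-1}\sqrt d\,n^{-2}\lesssim\varepsilon_n$. ∎

### B.5. Proof of Lemma A.5

Let $(X_t)$ be the forward Ornstein–Uhlenbeck process started from $\hat p$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. By time reversal, the sampler started at $y$ outputs the law of $X_\tau$ given $X_T=y$. For a $1$-Lipschitz function $f$ with $f(0)=0$,

$$\Big|\int f\,dp_{\rm out}-\mathbb Ef(X_\tau)\Big|=\Big|\mathbb E\Big[f(X_\tau)\Big(\frac{\varphi}{\hat p_T}(X_T)-1\Big)\Big]\Big|\le\sqrt{\mathbb E\|X_\tau\|^2\,\chi^2(\varphi\,\|\,\hat p_T)}.$$

Since $d\le n$, we have $\mathbb E\|X_\tau\|^2\lesssim1$. Convexity and a Gaussian integral give

$$1+\chi^2(\varphi\,\|\,\hat p_T)\le\Big(\frac{1-n^{-2}}{\sqrt{1-2n^{-2}}}\Big)^d\,\mathbb E\exp\Big(\frac{\|X_0\|^2}{n^2-2}\Big)\le1+\frac C{n^2}.$$

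Finally, $W_1(\hat p_\tau,\hat p)\le\mathbb E\|X_\tau-X_0\|\lesssim\sqrt{d/n}$. The triangle inequality completes the proof. ∎
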